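# Device Variability and Differential Privacy in Federated Dual Coordinate Ascent: Only Memoryless Workloads Avoid a √n Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated dual coordinate ascent, a device performs a random number of local steps, uploads a noisy update, and keeps its dual variables free of noise. This paper asks which distributions of the number of steps protect the device's records. We consider $n$ records, $K$ rounds, a fixed privacy budget, and a server that may choose its broadcasts. If the number of steps is geometric, apart from dropouts, noise of order $\sqrt K$ is necessary and sufficient. For every other distribution of the number of passes over the data, noise of order $\sqrt{nK}$ is necessary up to logarithmic factors. This bound is tight, up to the same factors, whenever the distribution has a bounded nonincreasing density. The lower bound uses the hinge loss and a server that alternates between two fixed models, which makes the influence of one record grow exponentially.**

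## I. Introduction

PHONES and wearable devices that train models together rarely do equal amounts of work. Their batteries, processors and connections change from one round to the next. Dual methods such as CoCoA [1] and MOCHA [2] accommodate this well. Each device runs stochastic dual coordinate ascent (SDCA) [3] on a local subproblem for as long as it can, and then reports its progress.

Hu, Guo, Li, Pei and Gong [4] added Gaussian noise to such a method in order to learn personalized models privately. They summarize device variability by the fraction of records touched in a round, reasoning that more local steps expose more data. However, their algorithm stores the dual variables *before* adding noise. A record can therefore alter the dual variables of other records, and these alterations affect later messages even when the record is not sampled again.

This raises a natural question: **which kinds of device variability keep the influence of one record small?** We show that the shape of the workload distribution, rather than its mean, decides how the noise scales with the dataset. For large datasets, a device that always makes one hundredth of a pass needs far more noise than a device whose number of passes is exponential with mean one hundred.

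The contributions of this paper are the following.

- We prove that the required noise is bounded independently of the number of records if and only if the workload is memoryless.
- We determine the required noise as $\Theta(\sqrt K)$ for memoryless workloads. It is $\widetilde\Theta(\sqrt{nK})$ for all other workloads with a bounded nonincreasing density, including the uniform workload in the privacy–accuracy experiment of [4]. The closest earlier sensitivity bound [5] leads to $O(n\sqrt K)$.
- We show that the memoryless guarantee necessarily depends polynomially on $1/\delta$.

Section II gives preliminaries and Section III the problem setting. Section IV states the threat model and the main result. Section V proves the upper bounds and Section VI the lower bounds. Section VII discusses related work, and Section VIII concludes.

## II. Preliminaries

Two datasets $\mathcal A,\mathcal A'$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) [6] if
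$$\Pr[\mathcal M(\mathcal A)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal A')\in O]+\delta$$
for all neighbors and all events $O$. The two output laws are mutually absolutely continuous throughout this paper. We use the following elementary conversion.

**Lemma 1.** *If $\mathrm{KL}(\mathcal M(\mathcal A)\|\mathcal M(\mathcal A'))\le\epsilon\delta$ for all neighbors, with $\epsilon>0$, then $\mathcal M$ is $(\epsilon,\delta)$-DP.*

*Proof:* Let $z$ be the log-likelihood ratio under $\mathcal A$. The divergence equals $\mathbb E[z-1+e^{-z}]$, whose integrand is nonnegative. The smallest admissible $\delta$ equals $\mathbb E(1-e^{\epsilon-z})_+$. For $z\ge\epsilon$,
$$z-1+e^{-z}\ge\int_{z-\epsilon}^z(1-e^{-s})\,ds\ge\epsilon(1-e^{\epsilon-z}).\qquad∎$$

We also use Azuma's inequality. If $Z_1,\dots,Z_L$ are adapted to $(\mathcal F_l)$ and $|Z_l|\le b$, then
$$\Pr\Big[\max_{k\le L}\Big|\sum_{l\le k}\big(Z_l-\mathbb E[Z_l|\mathcal F_{l-1}]\big)\Big|\ge x\Big]\le2e^{-x^2/(8Lb^2)}.$$

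## III. Problem Setting

We study one device with records $(\mathbf x_i,\ell_i)$, $i=1,\dots,n$. The features satisfy $\|\mathbf x_i\|\le1$ and form the columns of $\mathbf X$. Each loss $\ell_i:\mathbb R\to[0,\infty)$ includes the label and is convex and 1-Lipschitz. The dual variables $\alpha_i$ therefore lie in $[-1,1]$.

Given a broadcast model $\mathbf w$ and a weight $\eta>0$, the local subproblem is
$$\mathcal G(\boldsymbol\Delta)=\sum_{i=1}^n\ell_i^*(-\alpha_i-\Delta_i)+\mathbf w^T\mathbf X\boldsymbol\Delta+\frac\eta2\|\mathbf X\boldsymbol\Delta\|^2.\tag{1}$$
This is subproblem (7) of [4], where the task covariance matrix enters through $\eta=\beta\Omega_{tt}/(2\lambda)$.

**Algorithm 1** Device update with noise-free dual variables

**Input:** aggregation parameter $\xi\in(0,1]$, noise scale $\sigma>0$, number of rounds $K$.
**Initialize:** $\boldsymbol\alpha\leftarrow\mathbf0$. For $k=1,\dots,K$:

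1. Receive $(\mathbf w,\eta)$ and set $\boldsymbol\Delta\leftarrow\mathbf0$.
2. Draw a workload $T_k$ and set $H_k=\lfloor nT_k\rfloor$.
3. Repeat $H_k$ times: pick $i$ uniformly and independently, and minimize (1) over $\Delta_i$. Do nothing if $\mathbf x_i=\mathbf0$.
4. Set $\boldsymbol\alpha\leftarrow\boldsymbol\alpha+\xi\boldsymbol\Delta$.
5. Send $\mathbf Y_k=\xi\mathbf X\boldsymbol\Delta+\mathcal N(\mathbf0,\sigma^2\mathbf I)$.

This is the device side of [4] with its SDCA solver. We replace its two perturbations, both applied after the state update, by one perturbation of fixed scale.

The workloads are fresh independent copies of a random variable $T\in[0,\infty)$, the number of passes over the data. The event $T=0$ models node dropping, and we assume $p=\Pr[T>0]>0$.

**Definition 1 (Memoryless workload).** *The workload is memoryless if $\Pr[T>t]=pe^{-t/\theta}$ for some $\theta\in(0,\infty)$ and all $t\ge0$.*

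An active device with a memoryless workload performs a geometric number of steps.

## IV. Characterization of Private Workloads

### A. Threat Model and Goals

We protect each record against a server that sees all the messages of the device, as in [7]. The server may choose $(\mathbf w,\eta)$ as any function of the past. This corresponds to the maximum over auxiliary inputs in the moments accountant [8] used in [4]. It is stronger than the honest-but-curious server described there, and our lower bounds make no claim about that server.

Let $\sigma^*(n,K)$ be the infimum of the noise scales for which the transcript is $(\epsilon,\delta)$-DP in every dimension and against every server. Our goal is to find how $\sigma^*$ depends on the law of $T$.

### B. Main Result

**Theorem 1 (Required noise).** *Fix $\epsilon>0$, $\delta\in(0,1)$, $\xi\in(0,1]$ and the law of $T$. There are $c,C>0$ such that the following hold for all sufficiently large $n$ and all $K\ge\log^{18}n$.*

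*(a) If $T$ is memoryless, then $c\sqrt K\le\sigma^*\le C\sqrt K$.*

*(b) If $T$ is not memoryless, then $\sigma^*\ge\sqrt{nK}/\log^{10}n$.*

*(c) If, given $T>0$, $T$ has a bounded nonincreasing density on $(0,\infty)$, then $\sigma^*\le C\sqrt{nK}$.*

The upper bounds hold even if the workload and the sampled indices are revealed after each round. The lower bounds use the hinge loss, broadcasts fixed in advance, and only the messages $\mathbf Y_k$. Theorem 1 follows from Lemma 1, Theorems 2 and 3, and Proposition 1.

## V. Stability Analysis

In this section we run Algorithm 1 on two datasets that differ in record $n$, with the same broadcasts and indices. Fix a round, and let $\mathbf s$ be the difference between the two values of $\mathbf X\boldsymbol\alpha$ at its start. After $j$ local steps, let $\mathbf r_j$ be the difference in $\mathbf X\boldsymbol\Delta$, and let $\mathbf d_{i,j}$ be the difference in $\mathbf x_i(\alpha_i+\Delta_i)$. Define
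$$W_j=\sum_{i<n}\|\mathbf d_{i,j}\|^2+\|\mathbf r_j\|^2.$$

**Lemma 2.** *For any two starting states, any broadcast and any $j\ge0$,*
$$n\,\mathbb E[W_{j+1}-W_j]+\frac1\xi\mathbb E\big[\|\mathbf s+\xi\mathbf r_j\|^2-\|\mathbf s\|^2\big]+\frac12\mathbb E\|\mathbf r_j\|^2\le24.\tag{2}$$

*Proof:* See Appendix A. ∎

**Theorem 2 (End-to-end divergence).** *For a memoryless workload, the transcripts of any two neighbors satisfy*
$$\mathrm{KL}\le\frac{24\,\xi^2pK}{\sigma^2}\cdot\frac\theta{\theta+2}.$$
*If instead $T$ has, given $T>0$, a nonincreasing density bounded by $\bar\nu$, then $\mathrm{KL}\le(24+4\bar\nu n)\,\xi^2pK/\sigma^2$.*

*Proof:* Append the workload and indices of each round to its message, which cannot decrease the divergence. The extended history determines the dual state under both datasets. Let $\mathbf r^{(k)}$ be the final difference $\mathbf r_{H_k}$ in round $k$. The chain rule gives
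$$\mathrm{KL}\le\frac{\xi^2}{2\sigma^2}\sum_{k=1}^K\mathbb E\|\mathbf r^{(k)}\|^2.\tag{3}$$
Condition on the past, on the broadcast and on $T_k>0$. Write $H=H_k$ and $\nu_j=\Pr[H=j]$. We average (2) with the weights $\nu_j$.

In the memoryless case, put $q=\mathbb EH/n\le\theta$. A geometric law satisfies $\Pr[H>j]=nq\nu_j$, so
$$n\sum_j\nu_j\mathbb E[W_{j+1}-W_j]=\frac1q(\mathbb EW_H-W_0).$$
Let $V=W_0/q+\|\mathbf s\|^2$, and mark values at the start of the next round by $+$. We have $\mathbf s^+=\mathbf s+\xi\mathbf r_H$. Convexity gives $W_0^+\le(1-\xi)W_0+\xi(W_H-\|\mathbf r_H\|^2)$. Therefore
$$\frac1\xi\mathbb E[V^+-V]+\Big(\frac1q+\frac12\Big)\mathbb E\|\mathbf r_H\|^2\le24.$$
A dropped round changes nothing. Since $V$ is nonnegative and starts at zero, summation gives $\sum_k\mathbb E\|\mathbf r^{(k)}\|^2\le48pKq/(q+2)$.

In the second case, $\nu_j$ is nonincreasing, $\nu_0\le\bar\nu/n$ and $W_0\le4n$. Summation by parts gives
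$$n\sum_j\nu_j\mathbb E[W_{j+1}-W_j]\ge-n\nu_0W_0\ge-4\bar\nu n.$$
Telescoping $\|\mathbf s\|^2$ then gives $\sum_k\mathbb E\|\mathbf r^{(k)}\|^2\le2pK(24+4\bar\nu n)$. Both claims follow from (3). ∎

A device can arrange the memoryless case for itself. If it can always afford $t$ passes, it draws an exponential workload with mean $t/\log(K/\delta')$ and stops at $t$ if necessary. This cap is reached with probability at most $\delta'$, independently of the data, and so adds at most $\delta'$ to $\delta$.

## VI. Privacy Analysis

We now prove the lower bounds. The first needs only one nonzero record.

**Proposition 1.** *Under the assumptions of Theorem 1, $\sigma^*\ge c\sqrt K$ for every workload.*

*Proof:* In dimension one, compare the dataset with all features zero to its neighbor with one record $x=1$, $\ell(u)=(1-u)_+$. Alternate the broadcasts $w=-\eta$ and $w=1+\eta$. Whenever the record is picked, $\alpha+\Delta$ becomes $1$ in odd rounds and $0$ in even rounds.

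Every noise-free term of $\sum_k(-1)^{k+1}Y_k$ is nonnegative. An odd round and the next round that both pick the record contribute at least $\xi^2$. The noise-free sum thus exceeds a constant multiple of $K$ with probability tending to one, while it is zero on the other dataset. The noise has standard deviation $\sigma\sqrt K$. If $\sigma\le c\sqrt K$ with $c$ small, a threshold test has both errors below $(1-\delta)/(1+e^\epsilon)$, which contradicts DP. ∎

### A. Detecting Memory in the Workload

For $x>0$, define
$$\pi_t=1-e^{-t},\qquad\psi_t(x)=\int_0^te^{-s}\,\frac{1-e^{-xs}}x\,ds,\qquad\phi(x)=\frac{\mathbb E\psi_T(x)}{\mathbb E\pi_T}.$$

**Lemma 3.** *If $T$ is not memoryless, then $1/\phi(x)-x$ is not constant on $(0,1/8]$.*

*Proof:* See Appendix B. ∎

Assume that $T$ is not memoryless. Choose $0<\kappa_0<\kappa_1\le1/8$ at which this function takes different values, and write $\phi_i=\phi(\kappa_i)$. There is then a sign $\varsigma\in\{-1,1\}$ such that
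$$2g:=\varsigma\kappa_0\big[\phi_1-\phi_0+(\kappa_1-\kappa_0)\phi_0\phi_1\big]>0.\tag{4}$$
Put $\omega=g\xi\,\mathbb E\pi_T$.

We use a small angle $\gamma>0$, chosen in terms of $\xi$ and the law of $T$, and then take $n$ large. Constants in $O(\cdot)$ do not depend on $\gamma$ or $n$. The positive constants $c,C$ may depend on $\gamma$ and may change from line to line.

### B. The Neighboring Datasets

Let $N=\lfloor n/4\rfloor$. The dataset $\mathcal A$ has four groups $P,Q,R,B$ of $N$ records each, and any remaining features are zero. All losses are $(1-u)_+$. The groups have planar vectors
$$\mathbf v_P=\frac{(1,0)}\gamma,\quad\mathbf v_Q=\frac{(\cos\gamma,-\sin\gamma)}\gamma,\quad\mathbf v_R=\sqrt{\kappa_1-\kappa_0}\,(1,1),\quad\mathbf v_B=\sqrt{\kappa_0}\,(-1,\varsigma).$$
Record $i$ has the feature $\mathbf x_i=\frac12(\mathbf v_i/\sqrt N,\mathbf 1_i)\in\mathbb R^{2+4N}$. Here $\mathbf v_i$ is the vector of its group and $\mathbf 1_i$ is the $i$-th standard basis vector. One record of $B$ is the *target*. The neighbor $\mathcal A'$ replaces its feature by zero.

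Since each record has a coordinate of its own, the server can prescribe all the offsets $b_i=4(1-\mathbf x_i^T\mathbf w)/\eta$. Rescale by
$$a_i=\sqrt N\alpha_i,\qquad m_i=\sqrt N\Delta_i,\qquad\mathbf r=\frac1N\sum_i\mathbf v_im_i.$$
The hinge conjugate is $\ell^*(-\alpha)=-\alpha$ on $[0,1]$. Hence a step on record $i$ ends at the unique solution of
$$m_i=\operatorname{clip}_{[-a_i,\sqrt N-a_i]}\big(\sqrt Nb_i-\mathbf v_i^T\mathbf r\big),\tag{5}$$
where $\mathbf r$ is evaluated after the step.

We call a record *free* if $b_i=0$ and *released* if $b_i=-5/\gamma^2$. Since $|\mathbf v_i^T\mathbf r|\le4\sqrt N/\gamma^2$, a released record receives $m_i=-a_i$ when it is picked.

Let $J=\lceil\log^2n\rceil$ and $L=\lceil8\log n/(\omega\gamma)\rceil$. The server repeats the following *epoch*.

1. **Reset** ($J$ rounds). Release all groups.
2. **Preload** ($J$ rounds). Release $P,Q,R$, and give $B$ the offset $1/(3J)$.
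3. **Seed** (one round). Release $Q,R$, give the target the offset $1/8$, and leave the rest free.
4. **Amplify** ($L$ rounds, numbered from 1). Release $P$ in odd rounds and $Q,R$ in even rounds. Leave the rest free.

The idea is that $P$ and $Q$ pass dual weight back and forth. Each transfer gives a small sideways push, in opposite directions in odd and even rounds. Group $R$ absorbs part of the first push and returns it during the second. Group $B$ is left with a mean displacement proportional to (4). Because $\mathbf v_B$ is tilted, this displacement adds weight to $P$ and $Q$.

### C. Amplification of One Record

Write $\bar a_G$ for the mean of $a_i$ over a group $G$. Define the *loads*
$$f_P=\bar a_P/\gamma,\qquad f_Q=\bar a_Q/\gamma,\qquad f_R=\sqrt{\kappa_1-\kappa_0}\,\bar a_R,\qquad F=f_P+f_Q+f_R,$$
and the corrected total
$$\Lambda=F+\varsigma\kappa_0\phi_0(f_R-\gamma f_Q)-g\gamma f_Q.$$

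We first study a deterministic model of an amplification round. Let $\mathbf z=\sum_{G\text{ released}}\bar a_G\mathbf v_G$ and $\mathbf M=\sum_{G\text{ free}}\mathbf v_G\mathbf v_G^T$. Define
$$\boldsymbol\rho(t)=\int_0^te^{-(\mathbf I+\mathbf M)s}\mathbf z\,ds,\qquad\mathbf y(t)=\int_0^te^{-(t-s)}\boldsymbol\rho(s)\,ds.$$
Set $\mu_G(t)=-\pi_t\bar a_G$ for released groups and $\mu_G(t)=\mathbf v_G^T\mathbf y(t)$ for free groups. Since $\dot{\boldsymbol\rho}+\boldsymbol\rho=\mathbf z-\mathbf M\boldsymbol\rho$,
$$\sum_G\mu_G(t)\mathbf v_G=-\boldsymbol\rho(t).\tag{6}$$
The *fluid round* replaces $\bar a_G$ by $\bar a_G+\xi\mu_G(T)$. A prefix $\Delta$ on a load, on $F$ or on $\Lambda$ denotes its change in the fluid round.

**Lemma 4 (Fluid growth).** *Suppose that $f_R\le5\gamma F$.*

*(a) Every free group $G\ne B$ has $\mathbf v_G^T\boldsymbol\rho(t)\ge0$ for all $t$.*

*(b) The fluid round does not increase $(f_R-4\gamma f_Q)_+$.*

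*(c) Uniformly in $T$, the changes $\Delta F$, $\Delta f_R$ and $\Delta\Lambda$ are $O(\gamma F)$. Moreover,*
$$\mathbb E\Delta\Lambda=\omega\gamma f+O(\gamma^2F),$$
*where $f=f_P$ in odd rounds and $f=f_Q$ in even rounds.*

*Proof:* See Appendix C. ∎

Next we compare the fluid round with the actual one. Let $A^2=N^{-1}\sum_{i\in P\cup Q\cup R}a_i^2$, so that $F\le CA$.

**Lemma 5 (Approximation).** *Suppose that $a_i+\mathbf v_i^T\boldsymbol\rho(t)\in[0,\sqrt N]$ for all free $i$ and all $t$. Given any value of $T$, the following hold with probability at least $1-C/\log^2n$.*

*(a) The new loads are within $CA\log n/\sqrt n$ of their fluid values.*

*(b) The new value of $A$ is at most $(1+C\log n/\sqrt n)A+CF$.*

*(c) No free $a_i$ changes by more than $CA\log n$.*

*Proof:* See Appendix D. ∎

**Lemma 6 (Seeding).** *Start an epoch on $\mathcal A$ from any dual state, under any workload law with $p>0$. With probability at least $1-n^{-2}$, the reset leaves every $a_i\le n^{-2}$. With probability at least $c$, this occurs and the state after the seed round satisfies*
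$$\frac\xi{7J}\le\alpha_i\le\frac23\ \ (i\in B),\qquad\max_{i\notin B}a_i\le\frac C{\sqrt n},\qquad F\ge\frac c{\sqrt n},\qquad f_R\le n^{-2}.\tag{7}$$

*Proof:* See Appendix E. ∎

**Lemma 7 (Amplification).** *Let $\Theta=\sqrt n/\log^6n$. Uniformly over states satisfying (7), with probability $1-o(1)$ the total $F$ exceeds $\Theta$ after one of the $L$ amplification rounds.*

*Proof:* See Appendix F. ∎

### D. End-to-End Privacy Loss

**Theorem 3 (Membership inference).** *Let $T$ not be memoryless. If $n$ is large, $K\ge\log^{18}n$ and $\sigma\le\sqrt{nK}/\log^{10}n$, then a linear test distinguishes $\mathcal A$ from $\mathcal A'$ with both errors at most $1/n$.*

*Proof:* Let $\mathbf u$ equal $2/\sqrt N$ on the individual coordinates of $P\cup Q\cup R$ and zero elsewhere. Then $\|\mathbf u\|^2=12$ and
$$cF\le\mathbf u^T\mathbf X\boldsymbol\alpha=\bar a_P+\bar a_Q+\bar a_R\le3\sqrt N.$$
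For an epoch with seed round $s$, define
$$S=\sum_{l=0}^L\mathbf u^T(\mathbf Y_s+\dots+\mathbf Y_{s+l}).$$
This is the sum of the signal $\sum_l\mathbf u^T\mathbf X(\boldsymbol\alpha^{s+l}-\boldsymbol\alpha^{s-1})$ and an independent centered Gaussian of variance at most $12(L+1)^3\sigma^2$.

On $\mathcal A'$, the dual variables of $P,Q,R$ stay at zero. These groups are released in the first two phases. In the other two, every nonzero record is either free or released from zero, so (5) keeps all $m_i=0$. The signal is therefore zero.

On $\mathcal A$, the signal is at most $C\sqrt n\log n$ in absolute value. Given the earlier epochs, Lemma 6 gives $\mathbb E\,\mathbf u^T\mathbf X\boldsymbol\alpha^{s-1}\le1/n$. All terms $\mathbf u^T\mathbf X\boldsymbol\alpha^{s+l}$ are nonnegative. By Lemmas 6 and 7, one of them is at least $c\Theta$ with probability bounded below. The conditional mean of the signal is thus at least $c_1\Theta$ for some constant $c_1>0$.

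An epoch has at most $3J$ rounds. Sum $S$ over $I=\lfloor K/(3J)\rfloor$ epochs, and report $\mathcal A$ if the sum exceeds $c_1I\Theta/2$. By Azuma's inequality and the Gaussian tail bound, each error is at most
$$2\exp\Big(-\frac{cK}{\log^{16}n}\Big)+\exp\Big(-\frac{cnK}{\sigma^2\log^{17}n}\Big)\le\frac1n.\qquad∎$$

The same proof applies if, as in [4], the transmitted copy of $\boldsymbol\Delta$ also receives independent Gaussian noise of scale at most $\sigma$. Indeed, $\|\mathbf X^T\mathbf u\|^2=3$.

For memoryless workloads, Lemma 1 and Theorem 2 show that $\sigma=O(\sqrt{K/(\epsilon\delta)})$ suffices. Some power of $1/\delta$ is unavoidable here.

**Theorem 4 (Dependence on $\delta$).** *Let $T$ be memoryless. There is $C_0$ such that, for large $n$, $K=3\lceil\log^2n\rceil$ and $\sigma\le\sqrt n/\log^9n$, Algorithm 1 is not $(\log^2n,n^{-C_0})$-DP.*

*Proof:* The law of $T$ given $T\le1$ is not memoryless. Build the datasets and one epoch for this conditional law. All amplification rounds have $T_k\le1$ with probability $\Pr[T\le1]^L\ge n^{-C}$. Given this event, their workloads are independent with the conditional law.

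Apply Lemma 6 with the original law and Lemma 7 with the conditional law. The Gaussian part of $S$ is nonnegative with probability $1/2$. Hence $\Pr_{\mathcal A}[S\ge c\Theta]\ge cn^{-C}$, whereas $\Pr_{\mathcal A'}[S\ge c\Theta]\le e^{-c\log^3n}$. Take $C_0=C+1$. ∎

Consequently, no workload law admits the usual calibration $\sigma=O(\sqrt{K\log(1/\delta)}/\epsilon)$ uniformly in $n$ and $\delta$ under our threat model.

## VII. Related Work

The convergence theory of federated dual methods allows local subproblems to be solved to varying accuracy [1], [2]. Hu et al. [4] brought this variability into a privacy analysis through a sampling probability and per-round composition. Our analysis instead follows the stored dual variables across rounds.

Damaskinos et al. [5] identified the memory of coordinate descent as a privacy problem. They perturb the dual variables and decouple the updates. Their sensitivity bound for sequential updates is linear in the number of steps, which gives $O(n\sqrt K)$ noise for $\Theta(n)$ steps per round. Cyffers et al. [9] also put the noise into the state, for ADMM. Commey [10] showed that noise-free scaling buffers in low-precision training break per-step accounting. We are not aware of earlier work that classifies workload distributions by their privacy.

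Several of our tools have precedents. The potential $W_j$ is modeled on potentials for proximal incremental methods such as Point-SAGA [11]. Telescoping at a geometric stopping time is due to Lei and Jordan [12]. Geometric numbers of steps also appear in ProxSkip [13] and in private selection [14]. In those works the geometric law is a design choice, whereas here it is also shown to be necessary. Lemma 5 is a fluid limit in the spirit of Kurtz [15]. The idea of holding one run at a kink while a single record dislodges the other appears in the stability lower bounds of Bassily et al. [16] for nonsmooth SGD.

## VIII. Conclusion

We have characterized the workloads under which a device with noise-free dual variables can use noise independent of its number of records. They are exactly the memoryless ones. Every other workload costs a factor of at least $\sqrt n$, up to logarithms, and this is tight for bounded nonincreasing densities.

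Our results are asymptotic and worst-case, and Theorems 3 and 4 use dimension about $n$. For other laws, including constant workloads, we leave a gap between $\sqrt{nK}$ and $n\sqrt K$. The best exponent of $1/\delta$ and the case of a server that follows the protocol also remain open.

## Appendix A: Proof of Lemma 2

Drop the index $j$ and mark values after the step by $+$.

Suppose that a common record $i<n$ is picked. If $\mathbf x_i\ne\mathbf 0$, optimality in each run gives
$$\mathbf x_i^T(\mathbf w+\eta\mathbf X\boldsymbol\Delta^+)\in\partial\ell_i^*(-\alpha_i-\Delta_i^+).$$
Monotonicity of $\partial\ell_i^*$ yields $\langle\mathbf d_i^+,\mathbf r^+\rangle\le0$, and this is trivial if $\mathbf x_i=\mathbf0$. Also, $\mathbf d_i^+-\mathbf r^+=\mathbf d_i-\mathbf r$. Hence $\|\mathbf d_i^+\|^2+\|\mathbf r^+\|^2\le\|\mathbf d_i-\mathbf r\|^2$, that is,
$$W^+-W\le-2\langle\mathbf d_i,\mathbf r\rangle.$$

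If record $n$ is picked, the bounds $\|\mathbf d_n\|,\|\mathbf d_n^+\|\le2$ give
$$W^+-W=2\langle\mathbf d_n^+-\mathbf d_n,\mathbf r\rangle+\|\mathbf d_n^+-\mathbf d_n\|^2\le-2\langle\mathbf d_n,\mathbf r\rangle+4\|\mathbf r\|+16.$$

Since $\sum_i\mathbf d_i=\mathbf s+\mathbf r$, averaging over the index gives
$$n\,\mathbb E[W^+-W]\le\mathbb E\big[-2\langle\mathbf s,\mathbf r\rangle-2\|\mathbf r\|^2+4\|\mathbf r\|+16\big].$$
Substitute $2\langle\mathbf s,\mathbf r\rangle=(\|\mathbf s+\xi\mathbf r\|^2-\|\mathbf s\|^2)/\xi-\xi\|\mathbf r\|^2$. Then (2) follows from $\xi\le1$ and $4\|\mathbf r\|\le\frac12\|\mathbf r\|^2+8$. ∎

## Appendix B: Proof of Lemma 3

By Fubini's theorem, $1-x\phi(x)$ is the Laplace transform of the probability density $e^{-s}\Pr[T>s]/\mathbb E\pi_T$.

Suppose that $1/\phi(x)-x=h$ on $(0,1/8]$. There the transform equals $h\phi(x)=h/(x+h)$, so $h>0$. Analyticity and uniqueness of Laplace transforms show that the density is $he^{-hs}$. By right continuity,
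$$\Pr[T>s]=h\,\mathbb E\pi_T\,e^{-(h-1)s}\quad\text{for all }s\ge0.$$
Since $T$ is finite, $h>1$. Thus $T$ is memoryless. ∎

## Appendix C: Proof of Lemma 4

Let $\mathbf o=\gamma\mathbf v_Q$ in odd rounds and $\mathbf o=\gamma\mathbf v_P$ in even rounds. Then $\mathbf M=\gamma^{-2}\mathbf o\mathbf o^T+\mathbf D$ with $0\preceq\mathbf D\preceq\frac14\mathbf I$. Subscripts 1 and 2 on vectors and matrices refer to the basis formed by $\mathbf o$ and its counterclockwise rotation by a right angle. We have
$$\begin{aligned}\dot\rho_1&=z_1-D_{12}\rho_2-(1+\gamma^{-2}+D_{11})\rho_1,\\ \dot\rho_2&=z_2-D_{12}\rho_1-(1+D_{22})\rho_2.\end{aligned}\tag{8}$$

In both kinds of round, $z_1\ge\|\mathbf z\|/2$ and $\|\boldsymbol\rho\|\le\|\mathbf z\|\le2F$. The forcing term $z_1-D_{12}\rho_2$ therefore lies in $[\|\mathbf z\|/4,2\|\mathbf z\|]$. The decay rate of $\rho_1$ lies in $[\gamma^{-2},2\gamma^{-2}]$. Integrating (8) gives
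$$\frac{\gamma^2\pi_t}8\|\mathbf z\|\le\rho_1(t)\le2\gamma^2\|\mathbf z\|,\qquad|\rho_2(t)|\le\pi_t\big(|z_2|+\gamma^2\|\mathbf z\|\big).\tag{9}$$

*(a)* For $P$ and $Q$, the claim follows from (9). Group $R$ is free only in odd rounds, where $\mathbf z=(f_P,0)$ in the standard basis. In that basis, the off-diagonal entry of $\mathbf M$ is $-\gamma^{-2}\sin\gamma\cos\gamma+O(1)<0$. Hence $e^{-(\mathbf I+\mathbf M)s}$ has nonnegative entries. Both standard coordinates of $\boldsymbol\rho$ are then nonnegative, so $\mathbf v_R^T\boldsymbol\rho\ge0$.

*(b)* An even round multiplies both $f_R$ and $f_Q$ by $1-\xi\pi_T$. In an odd round, $|z_2|\le\gamma\|\mathbf z\|$, so (9) gives $|\rho_2|\le16\rho_1/\gamma$. Therefore
$$\sqrt{\kappa_1-\kappa_0}\,\mathbf v_R^T\boldsymbol\rho\le\frac{\sqrt2}8(\rho_1+|\rho_2|)\le\frac{4\rho_1}\gamma.$$
Integrating against $\xi e^{-(T-s)}$ gives $\Delta f_R\le4\gamma\Delta f_Q$.

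*(c)* In odd rounds, $z_2=\gamma f_P+O(\gamma^2F)$, and we set $\kappa=\kappa_1$. In even rounds, $z_2=f_R-\gamma f_Q+O(\gamma^2F)$, and we set $\kappa=\kappa_0$. In both cases, $z_2=O(\gamma F)$ and $D_{22}=\kappa+O(\gamma)$. By (8) and (9), uniformly in $t$,
$$\rho_2(t)=z_2\frac{1-e^{-(1+\kappa)t}}{1+\kappa}+O(\gamma^2F).$$
Convolving with $e^{-t}$ gives, in the standard basis,
$$\mathbf y(t)=\big(0,\ z_2\psi_t(\kappa)\big)+O(\gamma^2F).$$
The first standard coordinate of $\boldsymbol\rho$ is also $O(\gamma^2F)$, and $\Delta f_Q=O(F)$ by (9). The first standard coordinate of (6) now yields
$$\Delta F=\xi\varsigma\kappa_0z_2\psi_T(\kappa)+O(\gamma^2F).\tag{10}$$

In an odd round,
$$\Delta f_P=-\xi\pi_Tf_P,\qquad\Delta f_R=\xi(\kappa_1-\kappa_0)\gamma f_P\psi_T(\kappa_1)+O(\gamma^2F).$$
By (10), $\Delta f_Q=\xi\pi_Tf_P+O(\gamma F)$. Hence
$$\mathbb E\Delta\Lambda=\xi\gamma f_P\,\mathbb E\pi_T\Big[\varsigma\kappa_0\phi_1+\varsigma\kappa_0\phi_0\big((\kappa_1-\kappa_0)\phi_1-1\big)-g\Big]+O(\gamma^2F).$$
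The bracket equals $g$ by (4).

In an even round, $f_R-\gamma f_Q$ changes by $-\xi\pi_T(f_R-\gamma f_Q)$. Its expected contribution to $\Delta\Lambda$ cancels the expectation of (10), up to $O(\gamma^2F)$. The last term of $\Lambda$ contributes $\omega\gamma f_Q$. The uniform bounds follow from the same formulas, since $0\le\psi_t\le1$. ∎

## Appendix D: Proof of Lemma 5

Define a comparison process $\tilde m$ that starts at zero and uses the same indices. When $i$ is picked at step $j+1$, it sets $\tilde m_i=-a_i$ if $i$ is released, and $\tilde m_i=\mathbf v_i^T\boldsymbol\rho(j/n)$ if $i$ is free.

*The comparison process follows the fluid model.* Fix a group $G$, and let $h_j$ be its mean of $\tilde m$ after $j$ steps, minus $\mu_G(j/n)$. The function $\dot\mu_G+\mu_G$ equals the group mean of the assigned values, and $|\ddot\mu_G|\le CA$. Thus the conditional mean of $h_{j+1}$ is within $CA/n^2$ of $(1-1/n)h_j$. Its conditional variance is at most $CA^2/n^2$. By convexity,
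$$\mathbb Eh_{j+1}^2\le(1-1/n)\,\mathbb Eh_j^2+CA^2/n^2.$$
Hence $\mathbb Eh_j^2\le CA^2/n$ for all $j$.

Put $\tilde{\mathbf r}=N^{-1}\sum_i\mathbf v_i\tilde m_i$ and $\boldsymbol\zeta_j=\tilde{\mathbf r}_{j+1}+\boldsymbol\rho(j/n)$. By (6) and $\|\dot{\boldsymbol\rho}\|\le CA$, we have $\mathbb E\|\boldsymbol\zeta_j\|^2\le CA^2/n$.

*The algorithm follows the comparison process.* Let
$$\varepsilon_i=m_i-\tilde m_i,\qquad\mathbf e=\frac1N\sum_i\mathbf v_i\varepsilon_i,\qquad U=\frac1N\sum_i\varepsilon_i^2+\|\mathbf e\|^2.$$
Only free records can have $\varepsilon_i\ne0$. When a free record is picked, $\tilde m_i^+$ lies in the clipping interval of (5) by hypothesis. Thus $\varepsilon_i^+$ lies between $0$ and $-\mathbf v_i^T(\mathbf e^++\boldsymbol\zeta_j)$. It follows that $\varepsilon_i^+\mathbf v_i^T(\mathbf e^++\boldsymbol\zeta_j)\le-(\varepsilon_i^+)^2$, and so
$$(\varepsilon_i^+)^2+2\varepsilon_i^+\mathbf v_i^T\mathbf e^+\le\|\mathbf v_i\|^2\|\boldsymbol\zeta_j\|^2.$$

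Take squared norms in the identity $\mathbf e^+-\mathbf v_i\varepsilon_i^+/N=\mathbf e-\mathbf v_i\varepsilon_i/N$. Using $\|\mathbf v_i\|^2\le N/2$, we obtain
$$N(U^+-U)\le-\tfrac12\varepsilon_i^2-2\varepsilon_i\mathbf v_i^T\mathbf e+C\|\boldsymbol\zeta_j\|^2.$$
This also holds when any other record is picked, since $U$ is then unchanged. Averaging gives
$$\mathbb EU^+\le\Big(1-\frac1{2n}\Big)\mathbb EU+\frac{CA^2}{n^2}.$$
Hence $\mathbb EU\le CA^2/n$ at every step.

Apply Markov's inequality at step $\lfloor nT\rfloor$. With probability at least $1-C/\log^2n$, we have $\sum_i\varepsilon_i^2\le A^2\log^2n$, and every group mean of $\tilde m$ is within $CA\log n/\sqrt n$ of $\mu_G(T)$. This proves (a).

The new state is $a_i+\xi\tilde m_i+\xi\varepsilon_i$. Released records have $0\le a_i+\xi\tilde m_i\le a_i$, and free records have $|\tilde m_i|\le CF$. The triangle inequality gives (b) and (c). ∎

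## Appendix E: Proof of Lemma 6

*Reset.* A given record is picked in each round with probability at least $c$, independently across rounds. By Azuma's inequality and a union bound, every record is picked in at least $cJ/2$ of the $J$ rounds, except with probability at most $n^{-2}$. Each such round multiplies $a_i$ by $1-\xi$. Thus $a_i\le n^{-2}$ for large $n$.

*Preload.* Put $\bar m=\sqrt N/(3J)$. We claim that a picked record of $B$ receives $m_i\in[\bar m/2,3\bar m/2]$. If this held at all earlier steps, then $\|\mathbf v_B\|^2\le1/4$ gives
$$|\mathbf v_B^T\mathbf r|\le\tfrac14\big(\tfrac32\bar m+N^{-1/2}\big)+Cn^{-2}\le\tfrac12\bar m$$
after the current step. Clipping is inactive because $a_i+3\bar m/2\le n^{-2}+\sqrt N/2$. The claim follows from (5).

Except with probability $n^{-2}$, every record is picked during this phase. Then $\xi/(6J)\le\alpha_i\le1/2+n^{-2}$ on $B$, while $a_i\le n^{-2}$ elsewhere.

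*Seed.* Choose $0<t_0<t_1$ with $\Pr[t_0\le T\le t_1]>0$. Let $h=\lfloor c_0n\rfloor$ for a small constant $c_0<t_0/2$. Consider the event that

- $t_0\le T\le t_1$;
- the target is first picked in one of the steps $H-2h+1,\dots,H-h$;
- the last $h$ steps pick at least $cn$ distinct records of $P$.

Its probability is bounded below. For the last condition, note that the count is at most $N$ and has mean $N(1-(1-1/n)^h)$, which is of order $n$. We work on this event.

Let $\chi_j$ indicate that the target has been picked by step $j$. Write
$$\mathbf r_j=\frac{\chi_j\mathbf v_B}{8\sqrt N}+\mathbf r_j',\qquad S_j=n^{-2}+\max_{l\le j}\|\mathbf r_l\|.$$
By (5), every $m_i$ is at most $CS_j$ in absolute value, after subtracting the feasible value $\chi_j\sqrt N/8$ for the target. Hence $\|\mathbf r_j'-\mathbf r_{j-1}'\|\le CS_j/N$. For $j\le t_1n$, the discrete Gronwall inequality gives $S_j\le C(n^{-2}+\chi_j/\sqrt n)$, with $C$ independent of $c_0$. Summing the increments gives
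$$\|\mathbf r_j'\|\le Cn^{-2}+Cc_0/\sqrt n.$$

For small $c_0$, the first coordinate of $\mathbf r_j$ is therefore at most $-\sqrt{\kappa_0}/(16\sqrt N)$ during the last $h$ steps. Every record of $P$ picked in those steps receives $m_i\ge c/\sqrt n$. This gives $F\ge c/\sqrt n$. The other bounds in (7) follow from $S_j\le C/\sqrt n$, from $1/2+1/8<2/3$, and from the release of $R$. ∎

## Appendix F: Proof of Lemma 7

Index states by the number $k\le L$ of completed amplification rounds, and put $F_k^*=\max_{l\le k}F_l$. Call state $k$ *regular* if the conclusions of Lemma 5 held in rounds $1,\dots,k$, and
$$F_l\le\Theta,\qquad F_l^*\le n^{1/10}F_l\qquad\text{for all }l\le k.$$
State 0 is regular by (7).

*Lemmas 4 and 5 apply at a regular state.* Since $A_0\le CF_0$ and $L\le C\log n$, Lemma 5(b) gives $A_l\le CF_k^*\log n$ for $l\le k$. The error bound of Lemma 5(a) is thus at most $n^{-1/3}F_k$ in each of the rounds $1,\dots,k+1$. By induction and Lemma 4(b), state $k$ satisfies
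$$f_R-4\gamma f_Q\le n^{-2}+CLn^{-1/3}F_k\le\gamma F_k.$$
This gives the hypothesis of Lemma 4.

By Lemma 5(c), each $a_i$ has moved by a total of at most $C\Theta\log^3n=o(\sqrt N/J)$ while free. It only decreases while released. Also, $|\mathbf v_i^T\boldsymbol\rho|\le C\Theta$. By (7), the hypothesis of Lemma 5 holds for $B$, and its upper bound holds for the other free groups. Their lower bound follows from Lemma 4(a).

*Growth.* If state $k$ is regular, let $Z_{k+1}=\log(1+\Delta\Lambda/\Lambda_k)$, using the fluid round with the actual next workload. Otherwise let $Z_{k+1}=0$. At a regular state, $\Lambda_k=(1+O(\gamma))F_k$. Lemma 4(c) gives
$$Z_{k+1}=O(\gamma),\qquad\mathbb E[Z_{k+1}|\mathcal F_k]=\omega\gamma\frac f{F_k}+O(\gamma^2).$$

Consider an odd round and the following even round, both starting at regular states. The odd fluid round does not decrease $f_Q$, and it changes $F$ by $O(\gamma F)$. Since $f_R\le5\gamma F$, the two ratios $f/F$ sum to at least $1-O(\gamma)-o(1)$. We fix $\gamma$ small enough that the two conditional means sum to at least $\omega\gamma/2$ for large $n$.

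With probability $1-o(1)$, two events occur. First, the conclusions of Lemma 5 hold in every round that starts at a regular state, by a union bound. Second, all centered partial sums of the $Z_k$ are at most $\log^{2/3}n$ in absolute value, by Azuma's inequality.

On these events, if state $k-1$ is regular, then $\log(\Lambda_k/\Lambda_{k-1})$ is within $Cn^{-1/3}$ of $Z_k$, and $\Lambda_k=(1+O(\gamma))F_k$. Summation gives
$$\log\frac{F_k}{F_l}\ge\frac{\omega\gamma}4(k-l)-3\log^{2/3}n\qquad(0\le l\le k).\tag{11}$$
In particular, $F_k^*\le n^{1/10}F_k$.

If $F_k\le\Theta$ for all $k\le L$, every state is therefore regular by induction. Then (11) gives $F_L\ge n^{2-o(1)}F_0>\Theta$, a contradiction. ∎
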